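# A Dichotomy for Linear Multiple Objective Problems with Fixed Interval Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear multiple objective programs with interval criteria, rational data and a bounded feasible set. A solution must be efficient for every choice of the coefficients. The interval matrix is fixed, while the constraints, and any number of variables that do not enter the criteria, form the input. We show that a geometric condition divides all interval matrices into two classes. In the first, the solution set has a bounded number of components, and its extreme outcomes can be listed in output-polynomial time. In the second, the number of components can be exponential, and such a listing is impossible unless P = NP. A refinement of the condition determines whether the existence of a solution is a polynomial or an NP-complete problem. Nonnegative criteria, none of which can vanish identically, belong to the first class exactly when no feasible set gives a disconnected solution set.

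## 1. Introduction

The linear multiple objective problem is

$$\text{(LMOP):}\qquad \operatorname{Max}\{Cx : x\in F\},$$

where $C$ has $p$ rows and $F=\{x: Ax=b,\ x\ge 0\}$. A point $x\in F$ is efficient if no $x'\in F$ has $Cx'\ge Cx$ and $Cx'\ne Cx$. We assume throughout that $F$ is nonempty and bounded. The efficient set is then nonempty, closed and connected [4], [15]. For fixed $p$, the efficient extreme points of the image $CF$ can be listed in *output-polynomial time*, that is, in time polynomial in the sizes of the input and the output [5].

Bitran [3] replaced $C$ by an interval matrix $\Phi=\{C: L\le C\le U\}$ and introduced the problem

$$\text{(P):}\qquad \operatorname{Max}\{Cx : x\in F,\ C\in\Phi\}.$$

Its solution set $EF$ consists of the points that are efficient for every $C\in\Phi$. They are now called necessarily efficient [10] or highly robust efficient [6], [7]. Bitran showed that $EF$ can be empty or disconnected. He proposed to obtain its extreme points by testing those that are efficient for one member of $\Phi$, and he asked for an easily checked condition for $EF$ to be nonempty.

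Much of the later work concerns the test of a given point; see the survey [12]. Hladík [9] proved that this test is coNP-complete when $\Phi$ is part of the input. Dranichak and Wiecek [6] used the cone of improving directions to obtain bounds on the solution set and, for a class of problems, an equivalent deterministic program. To our knowledge, it has not been determined for which criteria (P) can be solved efficiently.

In this paper we answer that question for every fixed $\Phi$. The matrix has $p$ rows and $n$ columns and applies to the first $n$ variables. The other variables, arbitrary in number, have zero coefficients. This is the interval counterpart of fixing the number of criteria, which is the case $\Phi=\{I_p\}$. Any problem with $p$ criteria and $q$ uncertain columns can be written with $n\le p+q$. As in [1] and [5], we list extreme outcomes, identifying points that no admissible criterion distinguishes.

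The answer depends on whether a certain half-plane, which we call a shelf, fits outside the preference cone. Without a shelf, the efficient outcomes form a connected set together with a bounded number of isolated points, and there is an output-polynomial algorithm. With a shelf there is no such algorithm unless P = NP. Existence is NP-complete if there is a shelf of a special kind, and polynomial otherwise. In particular, it is NP-complete for two criteria with a single uncertain coefficient, however short its interval.

The paper is organized as follows. Section 2 characterizes the matrices for which $EF$ is always nonempty or always connected, and states the dichotomy. Section 3 gives the algorithms. Section 4 proves the hardness results and describes the shapes that the solution set can take. Section 5 makes the classification explicit for nonnegative criteria. Extensions are discussed in section 6.

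Inequalities between vectors are componentwise. Superscripts distinguish vectors and subscripts denote components. The convex hull and closure of a set are denoted by conv and cl. All data, polyhedra and subspaces are rational. We use freely the following facts from [13]: a rational system of linear equations and weak or strict inequalities can be solved in polynomial time, and if it is solvable, its rational solutions are dense in its solution set and include one of polynomial size. Constants and degrees of polynomials may depend on $\Phi$.

## 2. Properties of (P)

Let $C^0=(L+U)/2$ and $\Delta=(U-L)/2$, and put

$$f(d)=C^0d+\Delta|d|.$$

Then $f_i(d)=\max\{(Cd)_i: C\in\Phi\}$, and one matrix attains all $p$ maxima.

Let $Z$ be the common kernel of the matrices in $\Phi$. We identify $\mathbb R^n/Z$ with $\mathbb R^\nu$ and call it the *outcome space*. The function $f$ and all $C\in\Phi$ are defined on it. The preference cone and the cone of incomparable directions are

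$$K=\{d\in\mathbb R^\nu: f(d)\ge0,\ f(d)\ne0\},\qquad D=\{d\ne0: d\notin K,\ -d\notin K\}.$$

Let $h_1,\dots,h_m$ be the linear forms given by the rows of the extreme matrices of $\Phi$. Their only common zero in $\mathbb R^\nu$ is the origin. Write $\operatorname{sg}(d)$ for the vector of signs of $h_1(d),\dots,h_m(d)$. A *cell* is the set of all $d$ with a given sign vector. Cells are convex cones, and their number is a constant.

**Proposition 2.1:**

a) $K$ is a union of cells.

b) $d\in D$ if and only if both $f(d)$ and $f(-d)$ have a negative component. In particular, $D$ is open.

c) If $\nu>\operatorname{rank}C^0$, then $0\in\operatorname{conv}K$.

*Proof:* a) The sign of $f_i(d)$ is the largest sign taken at $d$ by the forms coming from row $i$.

b) It suffices to show that $f(d)=0$ and $d\ne0$ imply $-d\in K$. In this case $Cd\le0$ for all $C\in\Phi$ and $Cd\neq0$ for some $C$, as required.

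c) Take $d\in\mathbb R^n\setminus Z$ with $C^0d=0$. Then $f(d)=f(-d)=\Delta|d|$. This vector is nonnegative, and it is nonzero because $d\notin Z$. Hence $\pm d\in K$. ∎

Let $Y$ be the image of $F$ in the outcome space. For $y\in Y$, let $T(y)$ be the cone generated by $Y-y$. The set of efficient outcomes is

$$E=\{y\in Y: T(y)\cap K=\emptyset\}.$$

It is a union of faces of $Y$, and we write $E_{ex}$ for the set of vertices of $Y$ in $E$. The set $EF$ is the inverse image of $E$ in $F$. Both sets are compact and the fibres are convex, so their components correspond. By Proposition 2.1a), membership in $E$ is tested with one linear system for each cell.

Conversely, any linear image in $\mathbb R^\nu$ of a polytope is, up to translation, the set $Y$ of some $F$. One lifts it linearly to $\mathbb R^n$, shifts all variables to make them nonnegative, and adds slacks. This takes polynomial time, so in constructions we only describe $Y$.

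For a subspace $W$ put

$$K_W=\operatorname{conv}(K\cap W).$$

This is the set of nonempty finite sums of elements of $K\cap W$. Given $Y$, let $W$ be the span of $Y-Y$, and define the *core* by

$$E^0=\{y\in Y:T(y)\cap K_W=\emptyset\}\subseteq E .$$

**Proposition 2.2:** If $0\in K_W$, the core is empty. Otherwise it is nonempty, closed and connected.

*Proof:* The first statement holds because $0\in T(y)$. Suppose $0\notin K_W$. There are finitely many cones $T(y)$. From each one that meets $K_W$ choose a vector of the intersection, and let $G$ be the convex cone these vectors generate. Then $G\setminus\{0\}\subseteq K_W$, and $G$ is pointed. Thus $G=\{d:Bd\ge0\}$ with $B$ injective, and $E^0$ is the efficient set of the ordinary problem $\operatorname{Max}\{By:y\in Y\}$. ∎

**Theorem 2.3:**

a) $EF$ is nonempty for every $F$ if and only if $0\notin\operatorname{conv}K$.

b) $EF$ has at most one component for every $F$ if and only if $K$ is convex or $D=\emptyset$.

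The two alternatives in b) say that dominance is transitive, or that it compares any two distinct outcomes. Sufficient conditions related to a) appear in [3] and [6].

*Proof:* a) Sufficiency follows from Proposition 2.2. Conversely, let $a^1,\dots,a^r\in K$ have sum zero, and take

$$Y=\Big\{-\sum_j\theta_ja^j:\ \theta\ge0,\ \sum_j\theta_j\le1\Big\}.$$

Every point, including the origin, has a representation with some $\theta_j>0$. Decreasing $\theta_j$ moves it within $Y$ in the direction $a^j$. Hence $E=\emptyset$.

b) If $K$ is convex then $E=E^0$. If $D=\emptyset$ then $E$ has at most one point. Suppose neither holds. Then there are $d\in D$ and $a^1,\dots,a^r\in K$ with

$$a^1+\dots+a^r=\alpha d,\qquad \alpha\in\{0,1\}.\tag{2.1}$$

Indeed, if $0\in\operatorname{conv}K$, any $d\in D$ will do. Otherwise take $d\in(\operatorname{conv}K)\setminus K$, and note that $d\ne0$ and $-d\notin K$. For small $\eta>0$ put

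$$Y=\Big\{sd-\sum_j\theta_ja^j:\ 0\le s\le1,\ \theta\ge0,\ \sum_j\theta_j\le\eta\min(s,1-s)\Big\}.$$

A point having a representation with $\theta\ne0$ is dominated, as in a). For $0<s<1$ the point $sd$ has such a representation, namely $(s+\alpha\tau)d-\tau\sum_ja^j$ with $\tau>0$ small. Thus $E\subseteq\{0,d\}$.

Every nonzero vector of $Y$ is a positive multiple of a vector within $O(\eta)$ of $d$. It lies in $D$, since $D$ is open. The same holds for $Y-d$, with $-d$ in place of $d$. Hence $E=\{0,d\}$. ∎

Connectedness is not, in general, the boundary of tractability. The boundary is given by the following notion.

**Definition 2.4:** Let $k\ge1$. A *$k$-shelf* consists of a subspace $W\subseteq\mathbb R^\nu$ and a set $H=V+\mathbb R_+w\subseteq W$, where $V$ is a subspace of dimension $k$ and $w\notin V$, such that

$$H\cap\operatorname{cl}(K\cap W)=\{0\}\qquad\text{and}\qquad V\cap K_W\neq\emptyset .$$

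The shelf is *cyclic* if $0\in K_W$. The matrix $\Phi$ is *wild* if it has a shelf, and *tame* otherwise.

A $k$-shelf gives a 1-shelf with the same $W$: replace $V$ by a one-dimensional subspace that meets $K_W$.

**Theorem 2.5 (Dichotomy):** Fix $\Phi$, and let $(A,b)$ be the input.

a) If $\Phi$ is tame, there is a constant $\kappa$ such that $E\setminus E^0$ has at most $\kappa$ points for every $F$. Moreover, $E_{ex}$ can be listed in output-polynomial time.

b) If $\Phi$ is wild, then for each $s$ there is an input of size polynomial in $s$ for which $EF$ has at least $2^s$ components. Moreover, $E_{ex}$ cannot be listed in output-polynomial time unless P = NP.

c) If $\Phi$ has a cyclic shelf, deciding whether $EF\neq\emptyset$ is NP-complete. Otherwise it can be decided in polynomial time.

The proof occupies sections 3 and 4. It begins with a restriction on efficient points outside the core. Call $x\in Y$ *one-sided* if there are no $y,z\in Y\setminus\{x\}$ with $\operatorname{sg}(y-x)=-\operatorname{sg}(z-x)$. A one-sided point is a vertex.

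**Proposition 2.6:** Let $x\in E\setminus E^0$, and let $W$ be the span of $Y-Y$.

a) If $x$ is not one-sided, there is a 1-shelf with subspace $W$.

b) If $x$ is in the relative interior of a face of dimension $k\ge1$, there is a $k$-shelf with subspace $W$.

*Proof:* Put $T=T(x)$ and choose $t\in T\cap K_W$. Interiors are taken in $W$. Since $K\cap W$ is nonempty and misses $T$, we have $T\neq W$, and so $0\notin\operatorname{int}T$. The set

$$O=\operatorname{int}T\cup(D\cap W)$$

is open in $W$ and misses $K$. It therefore misses $\operatorname{cl}(K\cap W)$. The vectors chosen in this proof can be taken rational, by density.

a) There are nonzero vectors $a,c$ in one cell $\sigma$ with $a\in T$ and $-c\in T$. In particular $\dim W\ge2$, since otherwise $T=W$. By Proposition 2.1a), both $\sigma$ and $-\sigma$ miss $K$. Hence the segment $[a,c]$ lies in $D$.

Let $\Omega$ be the set of linearly independent pairs $(a,c)\in W\times W$ with

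$$a\in\operatorname{int}T,\qquad -c\in\operatorname{int}T,\qquad [a,c]\subseteq D .$$

This set is open. It is nonempty, as one sees by perturbing the pair just found.

For $(a,c)\in\Omega$, consider a nonzero vector $\alpha a-\beta c$ with $\beta\ge0$. It lies in $\operatorname{int}T$ if $\alpha\ge0$, and in $D$ if $\alpha<0$. Thus the half-plane $\mathbb Ra+\mathbb R_+(-c)$ lies in $O\cup\{0\}$. It is a shelf if $0\in K_W$ or $a\in K_W$.

It remains to consider the case where $0\notin K_W$ and no pair in $\Omega$ has $a\in K_W$. Fix a pair. Since $\Omega$ is open, $a\notin\operatorname{cl}K_W$. We claim that $\mathbb Rt+\mathbb R_+a$ is a shelf.

The vector $a$ is not a positive multiple of $t$, because $a\notin K_W$. It is not a negative multiple, because $0\notin\operatorname{int}T$. We have $t\notin K$, and $0\notin K_W$ gives $t\ne0$ and $-t\notin K$. Thus $\pm t\in D$. For $\alpha\ge0$, the vector $a+\alpha t$ is in $\operatorname{int}T$. Finally, $a-\alpha t\in\operatorname{cl}(K\cap W)$ would give $a\in\operatorname{cl}K_W$. This proves the claim.

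b) Let $V$ be the lineality space of $T$, which has dimension $k$. Then $V\setminus\{0\}\subseteq D$. If $V$ meets $K_W$, take $w\in\operatorname{int}T$. The set $V+\mathbb R_+w$ lies in $O\cup\{0\}$ and is a shelf.

Suppose $V$ misses $K_W$, so that $t\notin V$. For $v\in V$ and $\alpha>0$, we have $v+\alpha t\in T$, while $v-\alpha t\in K$ would give $v\in K_W$. The subspace $V+\mathbb Rt$ therefore misses $K$, and its nonzero vectors are in $D$. Any half-space of it whose boundary contains $\mathbb Rt$ is a $k$-shelf. ∎

## 3. The Tame Case

We treat the core and the one-sided points separately. The two propositions of this section hold for every fixed $\Phi$.

**Proposition 3.1:** One can decide in polynomial time whether the core is empty, and list its vertices in output-polynomial time.

*Proof:* Compute $W$ by linear programming. For each cell $\sigma\subseteq K$ that meets $W$, compute generators $u^{\sigma,1},\dots,u^{\sigma,r_\sigma}$ of the extreme rays of $\operatorname{cl}(\sigma\cap W)$. The numbers $r_\sigma$ are bounded by a constant $r$, and $\sigma\cap W$ is the set of strictly positive combinations of these generators. Hence $K_W$ consists of the vectors

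$$d=\sum_{\sigma\in\mathcal S}\sum_i\alpha_{\sigma i}u^{\sigma,i},\qquad \alpha_{\sigma i}>0,\tag{3.1}$$

where $\mathcal S$ ranges over the nonempty families of such cells. A constant number of linear systems decides whether $0\in K_W$. Assume that it is not.

The cone $K_W$ need not be closed, so we first replace it by a closed one. A vertex $y$ is outside the core exactly when $y+d\in Y$ for some $d$ of the form (3.1). For given $\mathcal S$ this is a linear system of polynomial size. We may therefore require $2^{-\lambda}\le\alpha_{\sigma i}\le2^\lambda$, where $\lambda$ is a polynomial bound independent of $y$.

Put $\varepsilon=2^{-2\lambda}/r$, and let $G$ be the convex cone generated by the vectors

$$\bar u^{\sigma,i}=u^{\sigma,i}+\varepsilon\sum_ju^{\sigma,j}.$$

Then $G\setminus\{0\}\subseteq K_W$ and $G$ is pointed. The vector $d$ above equals $\sum\beta_{\sigma i}\bar u^{\sigma,i}$, where

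$$\beta_{\sigma i}=\alpha_{\sigma i}-\frac{\varepsilon}{1+r_\sigma\varepsilon}\sum_j\alpha_{\sigma j}\ \ge 0 .$$

Thus a vertex $y$ is in the core if and only if $T(y)\cap G=\{0\}$.

We finish with a standard inner approximation; compare [5]. Choose a linear form $q$ that is positive on $G\setminus\{0\}$. If a form $\ell$ is nonnegative on $G$, then maximizing $(\ell,q,y_1,\dots,y_\nu)$ lexicographically over $Y$ gives a core vertex. Start a list $\mathcal L$ with the vertex obtained for $\ell=0$.

Compute inequalities $\ell(y)\le\beta$ describing $\operatorname{conv}\mathcal L-G$. This takes time polynomial in the input size and $|\mathcal L|$, because $\nu$ is fixed. Each such $\ell$ is nonnegative on $G$. If one of the inequalities is violated on $Y$, the lexicographic maximization gives a new core vertex. Add it to $\mathcal L$ and repeat.

At termination $Y\subseteq\operatorname{conv}\mathcal L-G$. A core vertex $y$ can then be written as $z-d$ with $z\in\operatorname{conv}\mathcal L$ and $d\in G$. Since $d\in T(y)$, we have $d=0$, and hence $y\in\mathcal L$. ∎

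The efficient points outside the core cannot be reached from it along efficient edges. We find them by a prune-and-search procedure, in the general spirit of Megiddo [11].

**Proposition 3.2:** $Y$ has at most $\kappa=2^{(3^m-1)/2}$ one-sided points, and all of them can be found in polynomial time.

*Proof:* Let $S$ be a set containing exactly one vector from each pair of opposite nonzero sign vectors. There are $\kappa$ such sets. Call $x\in Y$ an *$S$-winner* if $\operatorname{sg}(y-x)\notin S$ for all $y\in Y$. A point is one-sided exactly when it is an $S$-winner for some $S$. For $x\ne y$, one of $\operatorname{sg}(y-x)$ and $\operatorname{sg}(x-y)$ is in $S$, so there is at most one $S$-winner. It remains to find it.

Choose an integer $Q$ of polynomial length such that, at every vertex of $Y$, each $h_i$ has absolute value less than $Q$ and denominator at most $Q$. Divide $[-Q,Q)$ into $M=4Q^3$ equal half-open intervals. Each contains at most one fraction with denominator at most $Q$. Let $g(j)$ be that fraction in the $j$th interval, or the left endpoint if there is none. The function $g$ is strictly increasing, and continued fractions evaluate it in polynomial time [13].

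Each vertex $x$ has an *index* $j\in\{1,\dots,M\}^m$, defined by $h_i(x)=g(j_i)$. We maintain a set $R$ of indices that contains the index of the $S$-winner, if there is one.

**Algorithm**

*Step 1:* Set $R=\{1,\dots,M\}^m$.

*Step 2:* If $|R|<4$, go to Step 5. Otherwise, for each coordinate $i$ and each $l=1,\dots,4m$, mark the least integer $z$ such that at least $l|R|/(4m)$ members of $R$ have $j_i\le z$. The marks divide the $i$th axis into marked singletons and unmarked intervals, called *gaps*. The products of these pieces are called *boxes*.

*Step 3:* For each box $B=I_1\times\dots\times I_m$, find by linear programming a point of

$$Y(B)=\{y\in Y:\ g(\min I_i)\le h_i(y)\le g(\max I_i)\text{ for all }i\}.$$

Call this point $y^B$. If $Y(B)$ is empty, discard $B$.

*Step 4:* Say that two boxes *share a gap* if, for some $i$, their $i$th sides are the same gap. For each ordered pair of distinct boxes $B,B'$ that remained after Step 3 and share no gap, discard $B$ if $\operatorname{sg}(y^{B'}-y^B)\in S$. Remove all discarded boxes from $R$ and return to Step 2.

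*Step 5:* For each $j\in R$, find the point $x\in Y$ with $h_i(x)=g(j_i)$ for all $i$, if it exists. Test whether it is an $S$-winner, using one linear system for each member of $S$.

Suppose that distinct boxes $B,B'$ share no gap. In each coordinate their sides are either disjoint or the same singleton. Hence $\operatorname{sg}(y'-y)$ is the same nonzero vector for all $y\in Y(B)$ and $y'\in Y(B')$. It follows that the box containing the index of the winner is never discarded. It also follows that at least one of $B,B'$ is discarded.

Now let $B$ be a surviving box. Every other survivor shares a gap with $B$, and $B$ itself either has a gap as a side or consists of one index. By the choice of the marks, at most $|R|/(4m)$ members of $R$ have their $i$th coordinate in a given gap. The number of surviving members is therefore at most

$$m\cdot\frac{|R|}{4m}+1\le\frac{|R|}2 .$$

Thus there are at most $m\log_2M$ rounds.

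After $t$ rounds, $R$ is a union of boxes of the partition formed by all marks made so far. There are at most $(8mt+1)^m$ such boxes, and we store $R$ in this form. Its members can then be counted, and the new marks found by bisection, in polynomial time. ∎

*Proof of Theorem 2.5a) and of the second statement of c):* If $\Phi$ is tame, every point of $E\setminus E^0$ is one-sided, by Proposition 2.6a). We list the core vertices by Proposition 3.1 and add those one-sided points that are efficient. This proves a).

Suppose now only that $\Phi$ has no cyclic shelf. Given $F$, decide whether $0\in K_W$. If not, $EF$ is nonempty by Proposition 2.2. If so, the core is empty, and any shelf with subspace $W$ would be cyclic. By Proposition 2.6a), every efficient outcome is then one-sided, and it suffices to test the points found by Proposition 3.2. ∎

## 4. The Wild Case

A *circuit* has inputs $y_1,\dots,y_k$ and the constant 1. Its gates form sums, rational multiples and maxima, and so it can also form minima and absolute values. A *convex circuit* has affine functions of $y$ as inputs, and uses only sums, nonnegative multiples and maxima. The next proposition collects known facts about piecewise linear networks; see [16] and [8].

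**Proposition 4.1:** Given a circuit for a function $\psi$, one can compute in polynomial time:

a) convex circuits for functions $\varphi^0,\chi^0$ with $\chi^0-\varphi^0=\max(\psi,0)$;

b) a positive integer $M$ bounding their Lipschitz constants and their absolute values on $[0,1]^k$;

c) linear systems, with bounded auxiliary variables, that express $t\ge\varphi^0(y)$ and $t\ge\chi^0(y)$ for $y\in[0,1]^k$.

*Proof:* Write each gate as a difference $g^+-g^-$ of gates of a convex circuit. This is immediate for sums and multiples. For maxima use

$$\max(g,h)=\max(g^++h^-,\ h^++g^-)-(g^-+h^-).$$

Bounds on values and Lipschitz constants propagate through the gates and have polynomial length. For c), give each gate a variable within these bounds. Require it to be at least the sum, the multiple, or each of the two arguments that define the gate, and require $t$ to be at least the output variable. ∎

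We now place the set $\{\psi\le0\}$ on a shelf. Fix a $k$-shelf $(W,H)$, with $H=V+\mathbb R_+w$. Choose $a^1,\dots,a^r\in K\cap W$ and a basis $v^1,\dots,v^k$ of $V$ such that

$$a^1+\dots+a^r=\alpha v^1,$$

where $\alpha=0$ if the shelf is cyclic and $\alpha=1$ otherwise. Write $v(y)=\sum_iy_iv^i$. Define

$$\Lambda=\emptyset\ \text{ if }\alpha=0,\qquad \Lambda=\{v(y)+tw:\ y_1=1,\ t\in\mathbb R\}\ \text{ if }\alpha=1 .$$

**Proposition 4.2:** Given a circuit for $\psi$, put $X=\{y\in[0,1]^k:\psi(y)\le0\}$. One can construct in polynomial time an instance of (P) whose efficient outcomes satisfy, after a translation,

$$\Gamma(X)\subseteq E\subseteq\Gamma(X)\cup\Lambda ,$$

where $\Gamma(y)=v(y)+\varphi(y)w$ for a continuous piecewise linear function $\varphi$.

*Proof:* Let $\varepsilon,\eta>0$ be small rational constants, chosen below, with $\varepsilon<1/2$. Put

$$\varphi(y)=\varepsilon\big(\varphi^0(y)/M-y_1\big),\qquad \chi(y)=\varepsilon\big(\chi^0(y)/M-y_1\big).$$

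On the cube, both functions are convex, $2\varepsilon$-Lipschitz, nonincreasing in $y_1$, and less than 1 in absolute value. Also $\chi\ge\varphi$, with equality exactly on $X$.

Let $Y$ be the set of points

$$v(y)+tw-\sum_j\theta_ja^j\tag{4.1}$$

such that

$$y\in[0,1]^k,\qquad \chi(y)\le t\le1,\qquad\theta\ge0,\qquad\sum_j\theta_j\le\eta\,\big(t-\varphi(y)\big).$$

By Proposition 4.1c), $Y$ is a linear image of a polytope with a description of polynomial size.

We first prove the second inclusion. A point having a representation with $\theta_j>0$ is dominated, since $\theta_j$ can be decreased. Consider a point with $\theta=0$ that is not in $\Lambda$, and suppose $t>\varphi(y)$. Increase $y_1$ by $\alpha\tau$ and set every $\theta_j$ equal to $\tau$. The point (4.1) does not change. The constraints still hold for small $\tau>0$, because $\varphi$ and $\chi$ are nonincreasing in $y_1$. This point is therefore dominated too. An efficient point outside $\Lambda$ must thus have $\theta=0$ and $t=\varphi(y)$. Then $\chi(y)=\varphi(y)$, and the point is in $\Gamma(X)$.

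For the first inclusion, let $y\in X$, so that $\Gamma(y)\in Y$. Let $z\in Y$ have parameters $(y',t,\theta)$, and put $s=t-\varphi(y')\ge0$. Then $z-\Gamma(y)=h+e$, where

$$h=v(y'-y)+sw\in H,\qquad e=\big(\varphi(y')-\varphi(y)\big)w-\sum_j\theta_ja^j\in W .$$

We have

$$\|e\|\le2\varepsilon\|w\|\,\|y'-y\|+\eta s\max_j\|a^j\| .$$

Since $v^1,\dots,v^k,w$ are linearly independent, $\|y'-y\|+s$ is at most a constant times $\|h\|$. By the definition of a shelf and compactness, there is $\gamma>0$ such that every $h\in H$ has distance at least $\gamma\|h\|$ from $K\cap W$.

Choose $\varepsilon$ and $\eta$, depending only on the shelf and the vectors fixed above, so that $\|e\|\le\gamma\|h\|/2$. If $h\neq0$, then $h+e\notin K$. If $h=0$, then $z=\Gamma(y)$. Hence $\Gamma(y)\in E$. ∎

We apply this with a ternary encoding of truth assignments in one real variable. Such an encoding is used for bilevel programs by Sugishita and Carvalho [14].

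*Proof of Theorem 2.5b) and of the first statement of c):* Take a 1-shelf, cyclic if possible. For $y\in[0,1]$ define

$$z_0=2y,\qquad z_i=3\,\big|z_{i-1}-\tfrac12\big|-\tfrac12\quad(i=1,\dots,s).$$

We have $z_i\in[0,1]$ exactly when $z_{i-1}$ lies in $[0,\frac13]$ or in $[\frac23,1]$, and each of these intervals is mapped affinely onto $[0,1]$. Put

$$\psi^0(y)=\max_{0\le i\le s}\Big(\big|z_i-\tfrac12\big|-\tfrac12\Big).$$

The set $\{\psi^0\le0\}$ consists of $2^s$ disjoint closed intervals in $[0,\frac12]$, one for each choice of the lower or upper third for $z_0,\dots,z_{s-1}$. Their images under $\Gamma$ miss the closed set $\Lambda$. By Proposition 4.2, they are components of $E$.

Now take a formula in conjunctive normal form with $s$ variables. Represent the $i$th variable by $\frac12-z_{i-1}$, its negation by $z_{i-1}-\frac12$, and a clause by the minimum over its literals. Let $\psi$ be the maximum of $\psi^0$ and all the clauses. Then $X\subseteq[0,\frac12]$, and $X$ is nonempty exactly when the formula is satisfiable.

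If the shelf is cyclic, then $E=\Gamma(X)$, so existence is NP-hard. It is in NP, because a nonempty $EF$ contains a vertex of $F$, which can be tested in polynomial time.

In general, $\Lambda$ is empty or a line. If the formula is unsatisfiable, then $E_{ex}\subseteq\Lambda$, and so $|E_{ex}|\le2$. If it is satisfiable, some efficient point is outside $\Lambda$, and so is some vertex of the smallest face containing that point. Run a supposed output-polynomial algorithm for the time allowed by an output of at most two vertices. The formula is unsatisfiable exactly when the algorithm stops within that time and reports no point outside $\Lambda$. This would give P = NP. ∎

The same construction shows what is measured by shelves of higher dimension. Here a *compact polyhedral set* is a finite union of polytopes.

**Theorem 4.3:** For every $\Phi$ and $k\ge1$, the following are equivalent.

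a) $\Phi$ has a $k$-shelf.

b) Every compact polyhedral set in $\mathbb R^k$ is homeomorphic to a union of components of $E$, for some $F$.

c) For some $F$, the set $E$ has two components of dimension at least $k$.

If $\Phi$ has a cyclic $k$-shelf, the union in b) can be taken to be all of $E$.

*Proof:* Assume a). Scale and translate the given set into $[0,\frac12]^k$. It is then described by $\psi\le0$, where $\psi$ is a minimum of maxima of affine functions. Proposition 4.2 gives b) and the last statement. Applying b) to two disjoint cubes gives c). If c) holds, one of the two components misses the core, by Proposition 2.2. That component contains a face of dimension $k$, and Proposition 2.6b) gives a). ∎

**Corollary 4.4:** Let $p\ge2$. Suppose there is a set $J$ of $p$ columns such that $C^0_J$ is nonsingular and all column sums of $\Delta_J\,|(C^0_J)^{-1}|$ are less than $\frac12$. Suppose also that some interval outside these columns has positive length. Then, as $F$ varies, the sets $E$ are up to homeomorphism exactly the compact polyhedral sets in $\mathbb R^{p-1}$.

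*Proof:* Let $H$ consist of the vectors $d$ supported on $J$ for which the components of $z=C^0d$ have nonpositive sum. For $d\ne0$ in $H$, the negative components of $z$ have total absolute value at least $\|z\|_1/2$, whereas $\|\Delta|d|\|_1<\|z\|_1/2$. Hence $f(d)$ has a negative component, and $d\notin\operatorname{cl}K$.

The uncertain column outside $J$ gives $\nu>p$. By Proposition 2.1c), $(\mathbb R^\nu,H)$ is a cyclic $(p-1)$-shelf, and Theorem 4.3 applies.

Conversely, let $y,y'$ be distinct points of $E$. Then $C^0(y-y')$ is nonzero, by the proof of Proposition 2.1c). It is not a nonzero multiple of $(1,\dots,1)$, since neither point dominates the other. Thus $C^0$, followed by projection along $(1,\dots,1)$, embeds $E$ in $\mathbb R^{p-1}$. ∎

## 5. Nonnegative Criteria

In this section we assume that some direction worsens all the criteria:

$$\text{there is } w \text{ such that every component of } f(w) \text{ is negative.}\tag{5.1}$$

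This holds with $w=(-1,\dots,-1)$ whenever $L\ge0$ and $L$ has no zero row.

**Theorem 5.1:** Under (5.1), the following are equivalent.

a) $\Phi$ is tame.

b) $EF$ has at most one component for every $F$.

c) $K$ is convex or $D=\emptyset$.

Moreover, $\Phi$ has a cyclic shelf if and only if $D\ne\emptyset$ and $0\in\operatorname{conv}K$.

*Proof:* Theorem 2.3 shows that c) implies b), and Theorem 2.5 shows that b) implies a).

Suppose c) fails, and take $d\in D$ as in (2.1). The line $V=\mathbb Rd$ meets $\operatorname{conv}K$. It does not contain $w$, because $-w\in K$. For $v\in V$ and $s\ge0$, not both zero, the vector

$$f(v+sw)\le f(v)+sf(w)$$

has a negative component. Hence $(\mathbb R^\nu,V+\mathbb R_+w)$ is a shelf, and a) fails.

If $D\neq\emptyset$ and $0\in\operatorname{conv}K$, this construction gives a cyclic shelf. Conversely, every shelf has $V\setminus\{0\}\subseteq D$, and a cyclic one gives $0\in\operatorname{conv}K$. ∎

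Thus, under (5.1), a single disconnected instance rules out output-polynomial listing for the same criteria, unless P = NP.

The classification can be read directly from the bounds when $\nu>\operatorname{rank}C^0$. This holds, for example, whenever more than $p$ columns contain an interval of positive length. Say that criteria $i$ and $k$ *can be proportional* if there is $\alpha>0$ such that

$$L_{ij}\le\alpha U_{kj}\quad\text{and}\quad\alpha L_{kj}\le U_{ij}\qquad\text{for all }j.$$

**Corollary 5.2:** Let $L\ge0$ have no zero row, and let $\nu>\operatorname{rank}C^0$. If every two criteria can be proportional, then $E$ has at most one point and can be computed in polynomial time. Otherwise, deciding whether $EF\neq\emptyset$ is NP-complete.

*Proof:* By Proposition 2.1c) and Theorems 2.5 and 5.1, it suffices to show that $D=\emptyset$ exactly when every two criteria can be proportional.

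A vector $d$ is in $D$ exactly when, for some $i$ and $k$, we have $cd<0<c'd$ for all admissible $i$th rows $c$ and $k$th rows $c'$. This is impossible if $c=\alpha c'$ for one such pair and some $\alpha>0$.

If there is no such pair, normalize the admissible rows to have sum one. The two resulting sets are compact, convex and disjoint, so an affine function separates them strictly. On the hyperplane of sum one this function is linear, and it gives a vector of $D$. ∎

For example, existence is NP-complete for

$$\Phi=\begin{bmatrix}1&0&[0,\varepsilon]\\0&1&0\end{bmatrix}$$

with any fixed rational $\varepsilon>0$. Uniform relative intervals, the kind used in the experiments of [3], have an exact threshold.

**Corollary 5.3:** Let $C$ be a positive $p$ by $n$ matrix with $n>p$. Let $L=(1-\delta)C$ and $U=(1+\delta)C$, where $0<\delta<1$. Put

$$\rho=\max_{i,k,j,l}\frac{c_{ij}c_{kl}}{c_{il}c_{kj}},\qquad\delta^*=\frac{\sqrt\rho-1}{\sqrt\rho+1}.$$

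For fixed $C$ and $\delta$, deciding whether $EF\ne\emptyset$ is NP-complete if $\delta<\delta^*$. If $\delta\ge\delta^*$, the set $E$ can be computed in polynomial time.

*Proof:* Here $\nu=n>p$. Put $\beta=(1+\delta)/(1-\delta)$. Criteria $i$ and $k$ can be proportional exactly when the intervals $[\beta^{-1}c_{ij}/c_{kj},\ \beta c_{ij}/c_{kj}]$, $j=1,\dots,n$, have a common point. This holds for all $i,k$ exactly when $\rho\le\beta^2$, that is, when $\delta\ge\delta^*$. ∎

The number $\delta^*$ is Birkhoff's contraction coefficient of the positive matrix $C$ [2].

We close the section with two examples. Bitran's disconnected instance [3] has the rows $(c,1,1)$, $(2,2,1)$, $(0,1,0)$ and $(0,0,-1)$, with $c\in[1,2]$. Condition (5.1) holds with $w=(-2,-1,1)$. The vectors $(-1,1,0)$ and $(1,0,-2)$ are in $K$ and their sum is in $D$, so the matrix is wild. On the other hand, $(3,4,1)$ is a strictly positive combination of the rows of each extreme matrix, with weights $(1,1,1,1)$ for $c=1$ and $(1,\frac12,2,\frac12)$ for $c=2$. Hence $0\notin\operatorname{conv}K$. For these criteria a solution always exists, yet $E_{ex}$ cannot be listed in output-polynomial time unless P = NP.

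Next take the rows $(1,c)$ and $(-1,c')$, with $c,c'\in[-1,1]$. Here $K=\{d\neq0:|d_2|\ge|d_1|\}$. Every closed half-plane meets $K$, so the matrix is tame. By Theorem 2.3 it nevertheless has both empty and disconnected solution sets. Assumption (5.1) therefore cannot be dropped from Theorem 5.1.

## 6. Conclusions and Topics for Further Research

For each fixed rational interval matrix, we have determined whether (P) always has a solution over a polytope, whether its solution set is always connected, and how hard it is to decide existence and to list the efficient extreme outcomes.

The proofs of Theorems 2.3 and 2.5 use only that $K$ is a union of nonzero cells and that $D$ is open. Parts a) and b) of Proposition 2.1 remain valid, with the same proofs, when the rows range independently over arbitrary rational polytopes or finite sets. Both theorems therefore extend to coefficients that are dependent within a criterion. Dependence between different criteria is not covered.

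The algorithms of section 3 have constants and exponents that grow quickly with $\Phi$, and we make no claim about their practical speed. It would be useful to know whether the exponent can be made independent of the number of uncertain columns. We have also not given a procedure that recognizes a shelf for an arbitrary matrix with coefficients of both signs. Finally, a corresponding classification for the zero-one problems proposed in [3] remains to be found.
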